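# Near-Ideal Hyperrectangle Sampling Is Incomplete in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fairness verifier FairSquare bounds a probability from below by adding up the weights of disjoint hyperrectangles. Its authors regard taking the heaviest available hyperrectangle as ideal, and settle for a linear surrogate. We ask whether a sampler that comes close to this ideal must converge to the right value. Specifically, we (*i*) show that in every dimension $n\ge10^{14}$, for any product density and any $\alpha<1$, there is a decision-tree formula on which some run always achieves $\alpha$ times the best available weight, yet collects an arbitrarily small share of the formula's weight; (*ii*) show that, in the same dimensions, exact largest-first packing fails on a bounded open set with null boundary, though not one given by a formula; and (*iii*) prove that near-ideal sampling converges in dimension at most two, and close a gap in the convergence proof for the surrogate.

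## 1. Introduction

Many properties of probabilistic programs, group fairness among them, reduce to the weighted volume of a formula $\varphi\subseteq\mathbb R^n$. Albarghouthi, D'Antoni, Drews and Nori [1, 2] compute this volume by asking an SMT solver for one hyperrectangle in $\varphi$ after another, each disjoint from the earlier ones. The sum of their weights is always a sound lower bound. Completeness depends on which hyperrectangles the solver returns.

***The ideal sampler*** Section 4.2 of [1] names an ideal choice: the available hyperrectangle of largest weighted volume. That objective is non-linear, so the algorithm ADF-SYMVOL instead asks that every side be long, measured by a step approximation of the density. The change is presented as a concession to solver technology. This suggests a question: *if a solver could optimize the weighted volume almost perfectly, would the verifier still be complete?*

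The word "almost" is forced. Samples are closed and disjoint, so the best weight need not be attained, as the second step in a triangle already shows. We therefore consider runs in which each sample has at least $\alpha$ times the supremum of the available weights.

Such a run eventually meets every hyperrectangle of positive weight in $\varphi$, so one expects it to converge to the right value. We show that it need not. What it leaves behind can be nowhere dense and still carry nearly all the weight.

***Contributions***

- For $n\ge10^{14}$, any densities, any $\alpha<1$ and any $\varepsilon>0$, we construct a decision-tree formula of weight at least $1-\varepsilon$ and such a run whose lower bound never exceeds $\varepsilon$. The ratio of sampled weight to best weight even tends to 1. Such a run can also fall short of 1 on the formula *true*. (Sec. 4.3)
- In the same dimensions, we construct a bounded connected open set with null boundary on which exact largest-first packing covers at most an $\varepsilon$ fraction of the volume. (Sec. 4.3)
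- We prove convergence for $n\le2$ and every $\alpha>0$. We also supply a step missing from the convergence proof in [1], whose conclusion stands. (Sec. 5)

The negative results concern worst-case guarantees. Our runs on formulas are chosen adversarially and do not use the sample maximization of the FairSquare implementation. We have not tried to optimize the dimension.

## 2. Overview and Illustration

A fat Cantor set arises by deleting, at every scale, a few pieces that are much smaller than the gaps between them. A near-ideal sampler cannot do this directly, since it must delete something almost as large as the largest gap. We need deleted boxes that are *as large as any other, yet rare*.

***A simple example*** Take a cube and remove thin bars along the edges of a $t^2\times t^2\times t^2$ grid. We call what remains a *scaffold*. Its largest boxes are *rods*, one cell thick, running through the cube in any of the three directions.

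Mark every $t$-th layer of cells, in each direction, as a wall. Fill the walls normal to direction 1 with rods in direction 2, those normal to 2 with rods in direction 3, and those normal to 3 with rods in direction 1. Omit the rods that lie in two walls. The chosen rods are disjoint and of maximum volume, and they occupy only an $O(1/t)$ fraction of the cube. After they are deleted, every remaining box is at least $t$ times smaller than a rod.

This step uses up the scaffold. To continue forever, the sampler must build finer scaffolds faster than it spends old ones.

***Paying once for many deletions*** We work in a product of many factors. A tiny obstacle in one factor, multiplied by rods in several scaffold factors, is a large box. It can be deleted if the walls leave holes for it. The key point is that a fixed number of scaffolds can pay for deletions in *arbitrarily many* other factors at once (Lemma 2).

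***Renewal*** The obstacles that can be deleted this way are of a restricted kind. With further scaffolds as catalysts, which are not used up, we can carve arbitrary three-dimensional shapes on a polynomially finer grid (Lemma 4). In particular, we can carve finer scaffolds. Two halves of the coordinates then rebuild each other in turn, with parameters $t,t^2,t^4,\dots$, and the lost volume is summable.

## 3. Sampling Runs and Reductions

We define runs, and then a relation between regions that lets us ignore the order of the samples. All proofs are in Appendix A.

### 3.1 Runs

Fix probability densities $p_1,\dots,p_n$ and let $\mu$ be their product measure. A *formula* is a Boolean combination of polynomial inequalities with real coefficients, and its *weight* is $\mu(\varphi)$. It is a *decision-tree formula* if each atom compares one variable with a constant. A *hyperrectangle* is a product of closed bounded intervals.

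**Definition 1 (Near-ideal runs).** A *run* on $\varphi$ is an infinite sequence $H_1,H_2,\dots$ of pairwise disjoint hyperrectangles in $\varphi$. A hyperrectangle in $\varphi$ is *available* at step $i$ if it misses $H_1,\dots,H_{i-1}$. Let $s_i$ be the supremum of the available weights. The run is *$\alpha$-ideal* if $\mu(H_i)\ge\alpha s_i$ for all $i$.

### 3.2 Reductions

Our construction takes place in unit cubes, with Lebesgue measure $|\cdot|$. A *box* is a product of open intervals, called its *sides*. A *region* is a finite union of boxes. We identify a region with the interior of its closure, and ignore boundaries in operations on regions. A region is *on grid $L$* if it is a union of cells of the grid of mesh $1/L$. A *tiling* is a partition into finitely many boxes.

**Definition 2 (Removable regions).** A subregion $U\subseteq J$ is *$\alpha$-removable from $J$* if it has a tiling such that every box $Q\subseteq J$ that meets $U$ meets a tile of volume at least $\alpha|Q|$. We then write $J\Rightarrow_\alpha J\setminus U$. A tiling that witnesses $J\Rightarrow_1\emptyset$ is *greedy*.

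**Lemma 1 (Basic rules).**

(a) Every region has a greedy tiling. If the region is on grid $L$, the tiles can be taken on grid $L$. Products of greedy tilings are greedy.

(b) The relation $\Rightarrow_\alpha$ is transitive.

(c) It is preserved by taking the product with a fixed region, and by scaling, translating or permuting coordinates.

(d) Suppose $J$ is partitioned into subregions, called *parts*, such that no box in $J$ meets two of them. Then each part can be reduced separately, or discarded.

The *$\theta$-trim* $Q^\theta$ of a box $Q\subseteq(0,1)^m$ is obtained by removing $\theta$ from both ends of every side. It may be empty, and it satisfies
$$|Q|\le|Q^\theta|+2m\theta.\tag{1}$$

## 4. Incompleteness of Near-Ideal Sampling

### 4.1 Scaffolds

Let $t$ be a large integer. Divide $(0,1)$ into $t^2$ equal periods. Each period consists of a *core* of length $t^{-2}-t^{-3}$ followed by a *gap* of length $t^{-3}$. Every $t$-th core is a *wall core*, and the others are *good*.

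**Definition 3 (Scaffold).** The *scaffold* $T=T_t\subseteq(0,1)^3$ consists of the points with at most one coordinate in a gap. The *spent scaffold* $T^\circ=T_t^\circ$ consists of the points with all three coordinates in good cores.

Both are on grid $t^3$, with $|T|\ge1-3/t^2$ and $|T^\circ|\ge1-6/t$. A *$d$-rod* has side $(0,1)$ in direction $d$ and cores in the other two directions. A *$d$-window* has a gap in direction $d$ and cores in the other two. Write $\rho$ for the volume of a rod.

At most one side of a box in $T$ meets a gap. This gives the first two of the following facts, and the third is immediate.

- **(S1)** Every box in $T$ lies in a rod. Its volume is at most $\rho$, and at most $\rho/t$ if no side is longer than $1/t$.
- **(S2)** If side $d$ of a box in $T$ meets no core, the box lies in a $d$-window.
- **(S3)** A side that meets no wall core has length at most $1/t$.

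By (S1) and (S2), the $d$-rods and the windows of the other two directions form a greedy tiling $\mathcal T_d$ of $T$.

The next lemma says that obstacles which could be left for last can instead be deleted first. Its price, $k$ scaffolds, does not depend on $q$.

**Lemma 2 (Parallel removal).** Let $k\ge10$. For $1\le i\le q$, let $J_i$ be a region with disjoint, possibly empty, subregions $O_i^0$ and $O_i^1$. Suppose that each $J_i\setminus O_i^b$ is $\alpha$-removable from $J_i$, and that each $O_i^b$ is on a grid whose cells have volume at least $t^{1-k}$. Then
$$T^k\times\prod_iJ_i\ \Rightarrow_{\alpha^q}\ (T^\circ)^k\times\prod_i\bigl(J_i\setminus(O_i^0\cup O_i^1)\bigr).$$

### 4.2 Building new scaffolds

We first identify obstacles that can be left for last: thin patches on the facets of separated tiles. This is where the slack $\alpha<1$ creates new coordinate values.

**Lemma 3 (Carving).** For every $\delta\in(0,\frac12)$ and every $m$ there is $c>0$ with the following property. Let $J\subseteq(0,1)^m$ have a greedy tiling on grid $L$, and choose tiles $K_i$ with pairwise disjoint closures. For each $i$ choose a direction, write $K_i=F_i\times(a_i,b_i)$ with that direction last, and choose a box $F_i'\subseteq F_i$ on grid $L$. If $0<\eta\le cL^{-3m}$, then
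$$J\Rightarrow_{(1-\delta)^2}\bigcup_iF_i'\times(a_i,a_i+\eta).$$

From now on, $r=270$ and $k=6\cdot10^7$.

**Lemma 4 (Catalysis).** Let $\delta\in(0,\frac12)$, and let $t$ be sufficiently large in terms of $\delta$. For any $q$ and any regions $J_i'\subseteq J_i\subseteq(0,1)^3$ on grid $t^9$,
$$T^{2k}\times\prod_{i=1}^q(T^r\times J_i)\ \Rightarrow_{(1-\delta)^{2q}}\ (T^\circ)^{2k}\times\prod_{i=1}^q(T^r\times J_i').$$

The shapes $J_i'$ are arbitrary, and the catalysts $T^r$ come back unchanged. Now fix
$$q=2k(r+1),\qquad N=q(r+1),\qquad\text{so that }6N<6\cdot10^{13}.$$
A *state of order $t$* is a region $T_t^N\times J_1\times\dots\times J_N$ with nonempty $J_i\subseteq(0,1)^3$ on grid $t^2$, up to scaling, translating and permuting coordinates.

**Definition 4 (Descent).** A *descent* is a strictly decreasing sequence of regions $\Omega_g\subseteq(0,1)^n$, $g\ge0$, together with numbers $0<\alpha_0\le\alpha_1\le\dots<1$ tending to 1, such that:

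- **(D1)** $\Omega_g\Rightarrow_{\alpha_g}\Omega_{g+1}$;
- **(D2)** $\Omega_{g+1}$ is at positive distance from $(0,1)^n\setminus\Omega_g$, if that set is nonempty;
- **(D3)** no box lies in $\Omega_\infty=\bigcap_g\Omega_g$.

**Lemma 5 (Renewal).** Let $n\ge6N$, $\beta<1$ and $\varepsilon>0$. If $t$ is sufficiently large and $S$ is a state of order $t$, then $\Omega_0=S\times(0,1)^{n-6N}$ begins a descent with $\alpha_0\ge\beta$ and $|\Omega_\infty|\ge(1-\varepsilon)|\Omega_0|$.

The sampler can also build its first state from nothing, at a great loss of volume.

**Lemma 6 (Bootstrapping).** For every $t$ and every $\beta<1$, there is a state $S$ of order $t$ with $(0,1)^{6N}\Rightarrow_\beta S$.

### 4.3 Incomplete runs

Tiles touch each other, whereas samples may not. The next lemma shrinks the tiles and disposes of the resulting seams.

**Lemma 7 (Scheduling).** For every descent there is an $\alpha_0^3$-ideal run on the closure of $\Omega_0$, with respect to Lebesgue measure, whose samples lie in $(0,1)^n\setminus\Omega_\infty$ and satisfy $|H_i|/s_i\to1$.

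**Theorem 1 (Incompleteness).** Let $n\ge10^{14}$, $\alpha<1$ and $\varepsilon>0$, and let $p_1,\dots,p_n$ be any densities.

(*i*) There is a decision-tree formula $\varphi$ with $\mu(\varphi)\ge1-\varepsilon$, and an $\alpha$-ideal run on $\varphi$ with $\sum_i\mu(H_i)\le\varepsilon$.

(*ii*) There is an $\alpha$-ideal run on the formula *true* with $\sum_i\mu(H_i)<1$.

In both runs, $\mu(H_i)/s_i\to1$.

Recall that FairSquare bounds the group fairness ratio
$$\frac{\Pr[\mathit{hire}\wedge\mathit{min}]\cdot\Pr[\neg\mathit{min}]}{\Pr[\mathit{hire}\wedge\neg\mathit{min}]\cdot\Pr[\mathit{min}]}$$
by bounding each of its four terms separately.

**Corollary 1 (A fair program that is never certified).** Under the hypotheses of Theorem 1, there are a decision tree and a sensitive condition with fairness ratio exactly 1, and an $\alpha$-ideal run on $\mathit{hire}\wedge\mathit{min}$ under which the lower bound on the ratio never exceeds $\varepsilon$.

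By Lemma 1(a), exact optimization with touching boxes exhausts any region. On more general sets, even exact optimization fails.

**Theorem 2 (Exact largest-first packing).** Let $n\ge10^{14}$ and $\varepsilon>0$. There is a bounded connected open set $W\subseteq\mathbb R^n$, with boundary of measure zero, on which the following holds. Repeatedly choose a largest box in $W$ that is disjoint from the earlier ones. Such a box always exists, and however ties are broken, the chosen boxes have total volume at most $\varepsilon|W|$.

## 5. When Sampling Converges

Theorem 1 has no analogue in the plane.

**Theorem 3 (Convergence in the plane).** If $n\le2$ and $\alpha>0$, every $\alpha$-ideal run on a formula $\varphi$ satisfies $\sum_i\mu(H_i)=\mu(\varphi)$.

We now return to ADF-SYMVOL. It associates a nonnegative step function with each variable. It samples hyperrectangles on each side of which the step function has integral at least $\mathit{lb}$. When none is available, it multiplies $\mathit{lb}$ by a fixed $\lambda\in(0,1)$. Let $R$ be the set where all the step functions are positive.

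The proof of Theorem 2 in [1] shows that no hyperrectangle of positive weight in $\varphi\cap R$ stays untouched, and infers convergence. The runs of our Theorem 1 also touch every hyperrectangle of positive weight, so this inference needs a further argument. The bound on the *individual sides* provides it.

**Theorem 4 (Convergence of ADF-SYMVOL, after [1]).** In every dimension, the samples of ADF-SYMVOL cover $\varphi\cap R$ up to a null set.

Thus the linear surrogate carries a guarantee that near-optimization of the weight does not.

## 6. Related Work

***Probabilistic verification*** Hyperrectangle sampling over SMT formulas, the ideal objective and the surrogate are due to Albarghouthi et al. [1, 2]. Later verifiers take other routes. Bastani et al. [5] use concentration inequalities and obtain guarantees that hold with high probability. Boetius et al. [6] refine a partition of the input space by branch and bound, and prove completeness under mild conditions for suitable heuristics. We know of no earlier analysis of the ideal objective.

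***Covering theorems*** Vitali's argument shows that greedy selection of *cubes* exhausts a bounded open set, and our proof of Theorem 4 is a standard argument of this kind. Vitali's covering theorem fails for rectangles of unbounded eccentricity, as Banach [4] showed. This is the closest precedent for our results, but there the admissible rectangles form a specially designed family. Here every box is admissible and competes with the chosen one, and by Theorem 3 the planar failure disappears.

***Packing boxes*** Largest empty boxes can be approximated to within any factor $\alpha<1$; see Dumitrescu and Jiang [8]. Greedy rectangle packing has been analyzed when the rectangles are anchored at finitely many points [7, 9]. The linear-size decomposition behind Theorem 3 is standard, and Akopyan and Segal-Halevi [3] prove sharp bounds of a related kind. Interlocking rods in three directions are a familiar source of lower bounds for space partitions [10]. We also borrow two standard devices: the locally transitive tournament of points on a circle (Lemma 2), and the parity-check matrix of a Reed–Solomon code (Lemma 4).

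***Future work*** The least dimension in which near-ideal sampling can fail lies between 3 and $6\cdot10^{13}$. We also leave open whether failure can occur on a formula when samples may touch and must be maximal under inclusion, or exactly optimal.

## References

[1] A. Albarghouthi, L. D'Antoni, S. Drews, A. Nori. Quantifying program bias. arXiv:1702.05437, 2017.

[2] A. Albarghouthi, L. D'Antoni, S. Drews, A. Nori. FairSquare: probabilistic verification of program fairness. OOPSLA, 2017.

[3] A. Akopyan, E. Segal-Halevi. Counting blanks in polygonal arrangements. *SIAM J. Discrete Math.*, 2018.

[4] S. Banach. Sur le théorème de M. Vitali. *Fund. Math.* 5, 1924.

[5] O. Bastani, X. Zhang, A. Solar-Lezama. Probabilistic verification of fairness properties via concentration. OOPSLA, 2019.

[6] D. Boetius, S. Leue, T. Sutter. Solving probabilistic verification problems of neural networks using branch and bound. ICML, 2025.

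[7] C. Damerius, D. Kaaser, P. Kling, F. Schneider. On greedily packing anchored rectangles. ICALP, 2021.

[8] A. Dumitrescu, M. Jiang. On the largest empty axis-parallel box amidst $n$ points. arXiv:0909.3127, 2009.

[9] A. Dumitrescu, C. D. Tóth. Packing anchored rectangles. arXiv:1107.5102, 2011.

[10] M. S. Paterson, F. F. Yao. Optimal binary space partitions for orthogonal objects. *J. Algorithms* 13, 1992.

## A. Proofs

### Proof of Lemma 1

(a) Every region is a union of cells of some finite, possibly uneven, grid. A largest box in such a union is itself a union of cells, because it extends over every cell it meets. Repeatedly deleting a largest box therefore ends in a tiling. The first tile that meets a box $Q$ was chosen while $Q$ was intact, so it is at least as large as $Q$. The claim about products holds because a box in a product is a product of boxes.

(b) If $J\Rightarrow_\alpha J'\Rightarrow_\alpha J''$, use both tilings. A box in $J$ either meets $J\setminus J'$ or lies in $J'$.

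(c) Multiply the tiles by those of a greedy tiling of the fixed region. The coordinate changes preserve boxes and ratios of volumes.

(d) A box that meets a part lies in that part. To discard a part, use (a). ∎

### Proof of Lemma 2

***Zones*** We define *events* on the product. The factor $J_i$ owns two events, which say that its component lies in $O_i^0$ and in $O_i^1$, respectively. The $j$-th scaffold owns three events $(j,d)$, $d\in\mathbb Z/3$, which say that its coordinate $d$ is not in a good core. The target region is the set where no event holds.

Place the events at distinct points of a circle. The two events of each $J_i$ are antipodal, the event $(j,d+1)$ comes $120^\circ$ after $(j,d)$, and no other pair is antipodal. Say that $f$ *precedes* $e$ if $f$ lies in the open half-circle that ends at $e$.

The *zone* $Z_e$ is the set where $e$ holds and no event preceding $e$ holds. The zones are disjoint: antipodal events exclude each other, and of any other two events one precedes the other.

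***Tiles*** Each zone is a product over the factors. We tile it by the product of the following tilings.

- In a factor $J_i$ that owns $e$, the component is some $O_i^b$. Use a greedy tiling on its grid.
- In any other $J_i$, exactly one event precedes $e$, so the component is some $J_i\setminus O_i^b$. Use the tiling from the hypothesis.
- In the $j$-th scaffold, choose $d$ such that $(j,d)$ neither equals nor precedes $e$. The component is defined by conditions on the other two coordinates, so it is a union of tiles of $\mathcal T_d$. Use these.

For a box $Q$, let $A(Q)$ be the set of events that hold throughout $Q$. Suppose that no event of $A(Q)$ precedes $e$. We make two observations.

**(O1)** *In a factor that does not own $e$, the component of $Q$ meets a tile of $Z_e$'s component that is at least as large, up to a factor $\alpha$ in the case of $J_i$.*

For $J_i$, the component of $Q$ is not inside the preceding $O_i^b$, so the hypothesis applies. For a scaffold, each side that $Z_e$ requires to be good does meet a good core. If both sides other than $d$ meet cores, the component meets one of our $d$-rods. Otherwise, by (S2), it lies in a window, and this window is one of our tiles.

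**(O2)** *The same holds, with no loss, in the factor that owns $e$, provided that $e\in A(Q)$, or that $e=(j,d)$ and the corresponding side of $Q$ meets a wall core.*

For $J_i$, this is greediness. For $e=(j,d)$, side $d-1$ meets a good core. If side $d$ meets a wall core, the component meets one of our $(d+1)$-rods. Otherwise $e\in A(Q)$, so side $d$ meets no core, and the component lies in one of our $d$-windows.

***Removability*** Let $Q$ meet a zone $Z_e$. We find a tile of volume at least $\alpha^q|Q|$ that meets $Q$.

*Case 1: $A(Q)\ne\emptyset$.* Its events hold on $Q\cap Z_e$, so none of them precedes $e$ or is antipodal to $e$. They all lie in the half-open half-circle that starts at $e$. The first of them, $f$, is preceded by none of the others. Apply (O1) and (O2) to $f$.

*Case 2: $A(Q)=\emptyset$, and some scaffold side of $Q$ meets a wall core.* Apply (O1) and (O2) to the event of that side.

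*Case 3: neither.* By (S3) and (S1), every scaffold component of $Q$ has volume at most $\rho/t$. Each also meets $T^\circ$. So in each of the at least $k-1$ scaffolds that do not own $e$, it meets one of the rods used for $Z_e$, which gains a factor $t$. In the factor that owns $e$, the component of $Q$ meets some tile, and that tile has volume at least $t^{1-k}$. The gain $t^{k-1}$ covers this loss. Apply (O1) to the remaining factors.

Hence the union of the zones is $\alpha^q$-removable.

***Isolation*** Suppose that a box meets the target and that an event $e$ holds on part of it. Then the box meets $Z_e$: take a point of the box in the target, and change only the coordinates on which $e$ depends so that $e$ holds. So once the zones are removed, no box meets both the target and the rest. Discard the rest by Lemma 1(d). ∎

### Proof of Lemma 3

***One cut*** Suppose that an axis-parallel hyperplane cuts a box $F$ into $F'$ and $F''$, and that the smaller piece has a fraction $s\le\delta$ of the volume. We claim that
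$$F\times(0,h)\Rightarrow_{(1-\delta)^2}F'\times(0,sh),$$
with the two tiles $K'=F'\times(sh,h)$ and $K''=F''\times(0,h)$.

If $F''$ is the smaller piece, then $|K'|\ge(1-\delta)^2h|F|$. A box that misses $K'$ lies in $K''$ or in $F\times(0,sh)$, so its volume is at most $|K''|$.

If $F'$ is the smaller piece, then $|K''|\ge(1-\delta)h|F|$. A box that misses $K''$ lies in $F'\times(0,h)$, so its volume is at most $|K'|/(1-\delta)$. This proves the claim.

***Many cuts*** Pass from $F_i$ to $F_i'$ by moving fewer than $2m$ facets, one at a time. A nontrivial move retains a fraction $\gamma\in[1/L,1-1/L]$ of one side.

If $\gamma\le\delta$ or $\gamma\ge1-\delta$, one cut with $s\ge1/L$ suffices. Otherwise use $j=\lceil\delta^{-2}\rceil$ cuts, each retaining $\gamma^{1/j}$. These have $\delta/j\le s\le\delta$. In both cases the height is multiplied by at least $c_0/L$, where $c_0=(\delta/j)^j$.

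Put $c=\delta c_0^{2m}/(2m)$ and $\theta=\delta L^{-m}/(2m)$. It follows that, for a suitable $\theta_i\le\theta$, the *layer* $F_i\times(a_i,a_i+\theta_i)$ reduces to $F_i'\times(a_i,a_i+\eta)$. The layers have disjoint closures, so by Lemma 1 it remains to reduce $J$ to their union.

***Leaving the layers*** Use the given tiles, with the layers shaved off. Each keeps at least a fraction $1-\delta$ of its volume. Let $Q$ be a box that meets a shaved tile.

If $Q^\theta$ is nonempty, it meets an original tile $K$ with $|K|\ge|Q^\theta|$. Since $2\theta<1/L$, the box $Q$ then meets the shaved $K$. If $Q^\theta$ is empty, let $K$ be any tile whose shaved version meets $Q$.

In both cases (1) gives $|Q|\le|K|+\delta L^{-m}\le(1+\delta)|K|$. Finally, $(1-\delta)/(1+\delta)\ge(1-\delta)^2$. ∎

### Proof of Lemma 4

Write $C=T^r$. We describe three steps for one factor $C\times J$ with $J\ne J'$, and perform each step in all such factors. Factors with $J=J'$ get empty obstacles. A box in $C\times J$ is written $Q_C\times Q_J$.

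Divide $J\setminus J'$ into cubic *blocks* of side $t^{-28}$, and each block into cubic *pixels* of side $t^{-29}$. The pixels in the two outermost layers of a block are *markers*, and the rest of the block is its *kernel*. Colour the markers 0 and 1 in checkerboard fashion. There are at most $t^{87}$ markers.

***Step 1: placing obstacles over the markers*** Choose a prime $\pi\in[t/2,t]$. For large $t$ we have $\pi>3^{2r+1}$ and $\pi^{89}\ge2r\,t^{87}$.

Fix a colour $b$ and put $d=b+1$. Call the $2r$ coordinates of $C$ that are not in direction $d$ *transversal*, and number them $1,\dots,2r$. Number the cores and gaps of $(0,1)$ together, from left to right. Each transversal side of a tile $K\in(\mathcal T_d)^r$ is a core or a gap, so $K$ has an index vector $(i_1,\dots,i_{2r})$. Define
$$\mathrm{hash}(K)=\Bigl(\sum_{j=1}^{2r}i_j\,3^{j\nu}\Bigr)_{\nu=1,\dots,90}\in\mathbb F_\pi^{90},$$
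and *select* $K$ if the first entry is zero.

Distinct selected tiles have disjoint closures. Indeed, if their closures met, their index vectors would differ by some $u\in\{-1,0,1\}^{2r}$ with $\sum_ju_j3^j\equiv0\pmod\pi$. This sum is smaller than $\pi$ in absolute value, so it is zero, and hence $u=0$. But distinct tiles with the same index vector have, in some scaffold, windows in different cores of direction $d$. A gap separates them.

Fix a surjection from $\mathbb F_\pi^{89}$ onto the pairs $(j,M)$, where $j$ is a transversal coordinate and $M$ is a marker of colour $b$. Through the last 89 entries of its hash, each selected tile $K$ receives such a pair. Put
$$m=3r+3=813,\qquad L=t^{29},\qquad\eta=L^{-3m-1}.$$
The *obstacle* of $K$ is the product of $M$ with the slab of $K$ of thickness $\eta$ at the lower end of coordinate $j$. Let $O^b$ be the union of these obstacles.

Apply Lemma 3 to the product of $(\mathcal T_d)^r$ with a greedy tiling of $J$ on grid $t^9$. It shows that, for large $t$, the complement of $O^b$ is $(1-\delta)^2$-removable from $C\times J$. The sets $O^0$ and $O^1$ are disjoint, because they lie over different markers. Both are on grid $1/\eta$, whose cells have volume
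$$\eta^m=t^{-29\cdot2440\cdot813}\ge t^{1-k}.$$
So Lemma 2 spends $k$ scaffolds and replaces every factor $C\times J$ by $Y_1=(C\times J)\setminus(O^0\cup O^1)$.

**Claim.** *If $Q_C\times Q_J\subseteq Y_1$ and $Q_J$ meets markers of both colours, then $|Q_C|\le t^{-90}\rho^r$.*

Let $Q_J$ meet a marker $M$ of colour $b$, and suppose that 90 transversal sides of $Q_C$ are longer than $1/t$. Each of them contains $\pi$ consecutive numbered intervals in full. Fix a generic point of $Q_C$ and move these 90 coordinates independently through those intervals. The corresponding 90 indices take all values modulo $\pi$, while the other indices stay fixed.

The numbers $3^j$ are distinct and nonzero modulo $\pi$. By the Vandermonde determinant, the hash of the tile containing the moving point therefore takes every value. In particular, we reach a selected tile $K$ with pair $(j,M)$, where $j$ is one of the 90 coordinates. The box $Q_C$ meets $K$ and spans it in coordinate $j$. So $Q_C\times Q_J$ meets the obstacle of $K$, a contradiction.

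Every coordinate of $C$ is transversal for at least one colour. Hence at most 178 sides of $Q_C$ are longer than $1/t$, and at least 90 of its $r$ components have no such side. The claim follows from (S1).

***Step 2: deleting rods over the kernels*** A *type* is a vector $\tau\in\{1,2,3\}^r$, and a *bundle* of type $\tau$ is a product of $r$ rods with these directions. Bundles of one type are disjoint, and every point of $C$ lies in some bundle.

Assign types to the blocks according to the sum of their three grid indices modulo $3^r$. Then any $3^r$ consecutive blocks in a row carry all types. For each block, take as tiles the products of its kernel with the bundles of its type. These tiles are disjoint and lie in $Y_1$. For large $t$, each has volume at least $(1-\delta)t^{-84}\rho^r$.

Let a box $Q\subseteq Y_1$ meet one of these tiles. If $Q_J$ stays in the block, then $|Q|\le t^{-84}\rho^r$. Otherwise $Q_J$ contains an axis-parallel segment from the kernel to the outside of the block. It then meets two adjacent markers, and the claim gives $|Q|\le t^{-90}\rho^r$.

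So the union of these tiles is $(1-\delta)$-removable from $Y_1$. Remove it, one factor at a time, and call the result $Y_2$.

***Step 3: cleaning up*** Let $Q_C\times Q_J\subseteq Y_2$ and put $\theta=3^rt^{-28}$. The box $Q_J$ cannot contain blocks of all types, since $Q_C$ meets some bundle. If $Q_J^\theta$ met a cell of grid $t^9$ outside $J'$, then $Q_J$ would contain $3^r$ consecutive blocks of that cell. Hence $Q_J^\theta\subseteq J'$.

Tile $C\times J'\subseteq Y_2$ by a product of greedy tilings, with that of $J'$ on grid $t^9$. If $Q_J$ meets $J'$, it meets a tile $K$ of $J'$ with $|K|\ge\max(|Q_J^\theta|,t^{-27})$. For large $t$, (1) gives $|Q_J|\le|K|+6\theta\le(1+\delta)|K|$.

Thus $C\times J'$ is $(1-\delta)$-removable from $Y_2$. Apply Lemma 2 with the other $k$ scaffolds, with $O^0=Y_2\setminus(C\times J')$, which is on grid $1/\eta$, and with $O^1=\emptyset$. ∎

### Proof of Lemma 5

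***One round*** Consider a state $T_t^N\times\prod_iJ_i$. Trim each cell of grid $t^2$ in $J_i$ by $t^{-3}$, and place a scaled copy of $T_{t^2}$ in the remaining cube. Let $J_i'$ be the union of these copies. It is on grid $t^9$, its closure lies in $J_i$, and $|J_i'|\ge(1-7/t)|J_i|$.

Of the $N$ scaffolds, reserve $qr$ as catalysts. The other $q=2k(r+1)$ pay for $r+1$ applications of Lemma 4, each of which treats $q$ of the $J_i$. Therefore
$$T_t^N\times\prod_iJ_i\ \Rightarrow_{(1-\delta)^{2q}}\ T_t^{qr}\times(T_t^\circ)^q\times\prod_iJ_i'.$$
This keeps at least a fraction $1-13N/t$ of the volume.

The result splits into parts, one for each choice of a copy in every $J_i'$. Since $T_t$ and $T_t^\circ$ are on grid $t^4$, each part is a state of order $t^2$, with the two halves of the coordinates exchanged.

***Iteration*** Repeat the round in every part, carrying the last $n-6N$ coordinates along. Round $j\ge0$ has order $t^{2^j}$, so it can use a parameter $\delta_j$, where $\delta_j$ is nonincreasing and tends to 0. For large $t$ we can also require $(1-\delta_0)^{2q}\ge\beta$.

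Let $\Omega_g$ be the region after $2g$ rounds, and let $\alpha_g=(1-\delta_{2g})^{2q}$. Then (D1) holds. In two rounds, each half of the first $6N$ coordinates is confined once to trimmed cells. This gives (D2). It also shrinks the parts by a factor at least $t^2$ in each of those coordinates, which gives (D3). The lost fraction of the volume is at most $\sum_j13N/t^{2^j}\le26N/t$. ∎

### Proof of Lemma 6

Let $J\subseteq(0,1)^{3N}$ be on grid $t^3$, and let $Z$ be one of its cells. We show that, for some $\sigma,\eta>0$,
$$J\times(0,1)^2\Rightarrow_\beta(J\setminus Z)\times(0,\sigma)\times(0,\eta).$$
Starting from the cube, rescaling and repeating then yields $T_t^N$ times a two-dimensional box. Its product with $(0,1)^{3N-2}$ is a state of order $t$.

Choose $\delta$ with $(1-\delta)^3\ge\beta$. For some $\eta\le\delta$, Lemma 3 reduces $J\times(0,1)^2$ to $Z\times(0,1)\times(0,\eta)$. Rescale the second-to-last coordinate of its tiles from $(0,1)$ to $(\sigma,1)$. Cutting a box off at $\sigma$ costs it at most $\sigma$ in volume. So for a sufficiently small $\sigma\le|Z|$, the union of the rescaled tiles is $(1-\delta)^3$-removable from $J\times(0,1)^2$. Remove it.

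A remaining box that meets $J\times(0,\sigma)\times(\eta,1)$ lies in $J\times(0,\sigma)\times(0,1)$. A greedy tiling of $J$ therefore shows that the former set is $(1-\eta)$-removable. Removing it leaves
$$\bigl(J\times(0,\sigma)\ \cup\ Z\times(0,1)\bigr)\times(0,\eta).$$
Since $\sigma\le|Z|$, the box $Z\times(0,1)\times(0,\eta)$ is a largest box in this region. Remove it. ∎

### Proof of Lemma 7

Fix tilings that witness (D1). The tiles of $\Omega_g\setminus\Omega_{g+1}$ form *generation $g$*, and $v_g$ denotes their least volume. By (D1) and (D3),
$$\text{every box }Q\subseteq\Omega_g\text{ meets a tile }K\text{ of some generation }g'\ge g\text{ with }|K|\ge\alpha_{g'}|Q|.\tag{2}$$

Choose $\theta_0>\theta_1>\dots>0$ such that $2\theta_g$ is less than the sup-norm distance in (D2), and
$$2n\theta_g\le(1-\alpha_{g+1})\min(v_g,v_{g+1}).$$
For a tile $K$ of generation $g$, let $\widehat K$ be the closure of its $\theta_g$-trim. These closed boxes are pairwise disjoint, and $|\widehat K|\ge\alpha_g|K|$ by (1).

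We process all tiles in order of nonincreasing volume. Processing $K$ means taking finitely many *extra* samples and then sampling $\widehat K$. When the turn of $K$ comes, let $v=|K|$, and let $g$ be the least generation with an unprocessed tile. Then $v\ge v_g$.

**Claim.** *Every available hyperrectangle $H$ that meets $\Omega_g$ has $|H|\le v/\alpha_g^2$.*

Put $\theta=\theta_{\max(g-1,0)}$, and let $Q$ be the $\theta$-trim of the interior of $H$. If $Q$ met a processed tile $K'$ of generation at least $g-1$, then $H$ would meet $\widehat{K'}$. So it meets no such tile.

Suppose that $Q$ is nonempty. We show that $Q\subseteq\Omega_g$, which is clear for $g=0$. For $g\ge1$, the box $Q$ comes within distance less than $2\theta$ of $\Omega_g$. It misses $\Omega_{g-1}\setminus\Omega_g$, which contains all points of the cube at distance in $(0,2\theta]$ from $\Omega_g$. Since $Q$ is connected, it lies in $\Omega_g$.

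The tile given by (2) is then unprocessed, so $|Q|\le v/\alpha_g$. This bound also holds if $Q$ is empty. By (1),
$$|H|\le v/\alpha_g+(1-\alpha_g)v\le v/\alpha_g^2,$$
which proves the claim.

As long as the supremum $s$ of the available volumes exceeds $v/\alpha_g^2$, take an extra sample in the open cube with volume greater than $\max(v/\alpha_g^2,\alpha_gs)$. This happens only finitely often, because the samples are disjoint. By the claim, the extra samples miss $\Omega_g$, which contains $\Omega_\infty$ and all unprocessed tiles. So $\widehat K$ is still available when this ends, and $|\widehat K|\ge\alpha_gv\ge\alpha_g^3s$.

All samples miss $\Omega_\infty$. Every generation is finite, so $g\to\infty$ along the run, and the ratios $|H_i|/s_i$ tend to 1. ∎

### Proof of Theorem 1

Choose $\beta\in(0,1)$ with $\beta^3\ge\alpha$. We first work with Lebesgue measure.

For (*i*), take $\Omega_0=T_t^N\times(0,1)^{n-3N}$. For large $t$, we have $|\Omega_0|\ge1-3N/t^2\ge1-\varepsilon$, and Lemma 5 gives a descent with $|\Omega_0\setminus\Omega_\infty|\le\varepsilon$.

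For (*ii*), apply Lemma 5 to the state from Lemma 6 to get a descent with $|\Omega_\infty|>0$. Then replace $\Omega_0$ by $(0,1)^n$ and $\alpha_0$ by $\beta$. By transitivity, this is still a descent.

In both cases Lemma 7 gives a run $B_1,B_2,\dots$ in the open cube.

Now let $F:\mathbb R^n\to[0,1]^n$ apply to each coordinate its cumulative distribution function. These functions are continuous and nondecreasing, and $F$ carries $\mu$ to Lebesgue measure. Put $\varphi=F^{-1}(\overline{\Omega_0})$ and $H_i=F^{-1}(B_i)$. Then $\varphi$ is a decision-tree formula, and it equals $\mathbb R^n$ in case (*ii*). The $H_i$ are disjoint hyperrectangles in $\varphi$ with $\mu(H_i)=|B_i|$.

If $H$ is available at step $i$, then $F(H)$ is available at step $i$ of the run $(B_i)$, and $|F(H)|=\mu(H)$. So the transfer does not increase $s_i$, and all the claims carry over. ∎

### Proof of Corollary 1

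Let the program hire exactly when the formula $\varphi$ from Theorem 1(*i*) holds. This formula does not mention $x_{6N}$. Let $\mathit{min}$ say that the cumulative distribution function of $x_{6N}$ is at least $\frac12$. By independence, the fairness ratio is 1.

Under $F$, the formula $\varphi\wedge\mathit{min}$ corresponds to a rescaled state of order $t$, times a cube. The same construction therefore gives a run that collects at most an $\varepsilon$ fraction of its weight. Even with exact values for the other three terms, the lower bound on the ratio is at most $\varepsilon$. ∎

### Proof of Theorem 2

Take the descent from the proof of Theorem 1(*i*) in dimension $n-1\ge6N$, with $\alpha_0\ge\frac12$ and $|\Omega_0\setminus\Omega_\infty|\le\frac\varepsilon4|\Omega_0|$. Over each tile $K$ of generation $g$, erect the *tower* $K\times(0,\alpha_g^{-2})$. Let $W$ be the union of $\Omega_0\times(0,1)$ and all the towers.

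The set $W$ is bounded, open and connected. Since $\alpha_g\to1$, only finitely many towers exceed any given height above 1. So the boundary of $W$ lies in countably many hyperplanes.

A box in $W$ that reaches above height 1 lies in a single tower, because the tiles are open and disjoint. Any other box lies in $Q\times(0,1)$, where $Q\subseteq\Omega_0$ is its base, and by (2) it meets a strictly larger tower. Hence every box that is not a tower meets a strictly larger tower.

Suppose that only towers have been chosen so far. An available box that is not a tower meets a larger tower, which must be unchosen and is therefore available. So the largest available boxes are exactly the largest unchosen towers. By induction only towers are ever chosen, and their total volume is at most $4|\Omega_0\setminus\Omega_\infty|\le\varepsilon|W|$. ∎

### Proof of Theorem 3

The boundary of $\varphi$ is null. So if the run does not converge to $\mu(\varphi)$, there is a hyperrectangle $B\subseteq\varphi$ in which the points that are never covered have some weight $w>0$.

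After $i$ steps, extend the vertical sides of the samples within $B$ until they hit another sample or the boundary of $B$. This divides the uncovered part of $B$ into at most $3i+1$ rectangles. For $n=1$, there are at most $i+1$ intervals. Hence $s_{i+1}\ge w/(3i+1)$, and
$$\sum_i\mu(H_i)\ge\alpha w\sum_{i\ge0}\frac1{3i+1}=\infty,$$
which is impossible. ∎

### Proof of Theorem 4

For a fixed $\mathit{lb}$, the product of the step functions has integral at least $\mathit{lb}^n$ over each sample. So only finitely many samples are taken with that value, and $\mathit{lb}\to0$. Let $a$ and $A$ be the least and the greatest positive values of the step functions.

Let $x$ be an interior point of $\varphi\cap R$. For small $\mathit{lb}$, the closed cube of side $\ell=\mathit{lb}/a$ centred at $x$ lies in $\varphi\cap R$ and satisfies the side constraints. When this value of $\mathit{lb}$ decays, the cube is unavailable, so it meets a sample. Every side of that sample has length at least $\mathit{lb}/A$.

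The sample therefore covers at least a fraction $(a/3A)^n$ of the cube of side $3\ell$ centred at $x$. This happens for arbitrarily small $\ell$, so $x$ is not a density point of the uncovered set. The boundary of $\varphi\cap R$ is null. By the Lebesgue density theorem, the uncovered part of $\varphi\cap R$ is null as well. ∎
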